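# How Much Polynomial Degree Does a Fixed Convex Geometry Cost?

Claude

*Autonomous unpublished manuscript*

## Abstract

With spectral normalization, one cubic Newton–Schulz step reduces condition number 4 to below 2, at every rank and in every dimension. We show that a matrix polynomial doing the same must have degree $d^{1/3+o(1)}$ if it is also an exact steepest-descent direction for one fixed norm. Here $d$ is the smaller matrix dimension, and every coefficient may depend arbitrarily on the input. More generally, fix $1<R<K$ and let $r>1$ solve $rR^{r-1}=K$. Among norm-derived polynomial updates that reduce condition number $K$ to $R$ at every rank, the least degree is $d^{(r-1)/(2r-1)+o(1)}$. The least number of matrix products is $\Theta(\log d)$. Both costs are bounded independently of $d$ if the norm requirement is dropped or only one rank is prescribed. The same method shows that a norm within a fixed factor of the Schatten $p$-norm, with $p<\infty$ not an even integer, has least subgradient degree $d^{1/(p+1)+o(1)}$. All results are asymptotic in $d$, use exact arithmetic, and do not charge for computing scalar coefficients.

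## 1 Introduction

For $G=U\operatorname{diag}(\sigma)V^\top$, the polar factor has two properties that motivate Muon (Jordan et al., 2024; Bernstein & Newhouse, 2024). It flattens the nonzero spectrum, and it is a subgradient of a fixed norm. A finite Newton–Schulz iteration keeps some of the flattening but usually loses the norm.

Anonymous (2026), cited below as [A], studies this loss for a fixed filter with one adaptive normalizer. For certain folded filters, restoring a convex potential limits how much the condition number can improve. That limit is tied to the filter. As [A] observes, fractional powers are Schatten gradients and flatten arbitrarily well, so no such limit holds over all filters.

Fractional powers, however, are not matrix polynomials. This leaves a question about everything a finite iteration can compute:

> *If every coefficient may adapt to the input, what degree does a matrix polynomial need to improve conditioning while remaining the subgradient of one norm?*

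The answer is a power of the dimension, and we determine the power (Table 1). For a concrete case, take $h(t)=\frac{21}{16}t-t^3$. On $[1/4,1]$ its minimum is $5/16$ and its maximum is $7\sqrt7/32$. Applied to $G/\|G\|_{\rm op}$, it reduces condition number 4 to $7\sqrt7/10<2$. With a fixed norm, the same task costs degree $d^{1/3+o(1)}$.

**Table 1: Cost of reducing condition number $K$ to $R$.** The parameters $1<R<K$ are fixed, $rR^{r-1}=K$, and scalar coefficients are free. The last two columns are minimized separately.

| requirement | degree | products |
|---|---|---|
| all ranks, no norm required | $O(1)$ | $O(1)$ |
| one prescribed rank, norm-derived | $O(1)$ | $O(1)$ |
| all ranks, norm-derived | $d^{(r-1)/(2r-1)+o(1)}$ | $\Theta(\log d)$ |

The entries follow from Theorem 1 and Remark 8.

The mechanism is that a norm couples different ranks. Improving conditioning at each rank forces the norm of a flat spectrum to grow at a definite rate. At that rate, a low-degree subgradient forces the norm to resemble an even Schatten norm on some family of block spectra. Even Schatten gradients never improve conditioning.

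## 2 Adaptive Responses and Their Geometry

Let $G\in\mathbb R^{d\times d'}$ with $d\le d'$. An *adaptive response of degree at most $D$* is a map

$$Q(G)=U\operatorname{diag}\big(h_G(\sigma_i)\big)V^\top=\sum_{2j+1\le D}c_j(G)\,(GG^\top)^jG. \tag{1}$$

The odd polynomial $h_G$ depends on $G$ in any way, with no regularity assumed. This includes arbitrary input normalizers, output multipliers, rescaling between stages, and spectrum-dependent schedules.

The response *uses $b$ products* if each $h_G$ can be built from $1$ and $t$ by linear combinations and at most $b$ multiplications. Its degree is then at most $2^b$.

As in [A], $Q$ is *norm-derived* if there is one norm $\mathcal N$ such that a positive multiple of $Q(G)$ lies in $\partial\mathcal N(G)$ for every $G\ne0$. We absorb the multiplier into $h_G$ and say that $\mathcal N$ *has degree at most $D$*. Neither smoothness nor unitary invariance is assumed.

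Write $\kappa_+(s)$ for the ratio of the largest to the smallest positive entry of $s$. A response *contracts $K$ to $R$* if, for every nonzero $G$ of any rank with $\kappa_+(\sigma(G))\le K$,

$$0<h_G(\sigma_i)\le R\,h_G(\sigma_j)\qquad\text{whenever }\sigma_i,\sigma_j>0. \tag{2}$$

Constants below may depend on fixed parameters such as $K$, $R$ and $p$, but never on $d$ or $d'$.

## 3 Related Work

**Fixed geometry.** The closest work is [A]. Its Theorem 9 classifies integrating factors at Frobenius scale. Its Theorem 11 gives a conditioning frontier for a fixed filter and explicitly leaves out general multiplier-corrected fields. Our lower bound covers all responses (1). Li & Tsuchiya (2026) obtain a convex potential for monotone Newton–Schulz at an external scale. Dong & Sawin (2026) study fractional-power updates.

**Adaptive iterations.** Polar Express optimizes stages over a prescribed interval (Amsel et al., 2026). PRISM (Yang et al., 2026) and Topollai & Choromanska (2026) adapt the iteration to the observed spectrum. The depth lower bound in the last paper depends on the interval and the accuracy, but not on dimension. Here the dimension enters through the requirement of one norm.

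**Polynomial norms.** Reznick (1979) studies norms with a polynomial power. Barvinok (2003) approximates norms by roots of forms, and Ahmadi et al. (2019, Theorem 3.1) do so with convex forms. The latter bound gives a constant factor at degree proportional to the vector dimension. Proposition 34 of [A] approximates the nuclear norm with error bound $d\int_0^1(1-H)$. By Bernstein's inequality, that bound stays bounded only if the polynomial filter $H$ has degree $\Omega(d)$. Theorem 2 reaches subgradient degree $d^{1/2+o(1)}$ and shows that this exponent is optimal.

**Borrowed ideas.** Finding $\ell_p$ blocks at a well-chosen scale goes back to Krivine (1976). Even exponents are exceptional for very smooth Banach spaces (Deville, 1989) and for streaming Schatten norms (Li & Woodruff, 2016). Balancing a few large singular values against polynomial resolution of the rest is familiar from spectral estimation (Musco et al., 2018; Bhattacharjee et al., 2025). We also use regularized determinants (Simon, 2005), spectral lifting (Lewis, 1995), and fast polynomial evaluation (Paterson & Stockmeyer, 1973). Our contribution is the sharp degree under exact convexity.

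## 4 The Sharp Degree Frontier

**Theorem 1 (Price of a fixed norm).** *Fix $1<R<K$, and let $r>1$ be the unique solution of $rR^{r-1}=K$. Consider norm-derived adaptive responses that contract $K$ to $R$. As $d\to\infty$, uniformly in $d'\ge d$:*

1. *their least degree is*
$$d^{\frac{r-1}{2r-1}+o(1)}; \tag{3}$$
2. *their least number of products is $\Theta(\log d)$.*

*Both upper bounds are attained with unitarily invariant norms.*

The pairs $(K,R)=(4,2)$ and $(12,2)$ give exponents $1/3$ and $2/5$. As $R\downarrow1$, the exponent tends to $(K-1)/(2K-1)$. It stays bounded away from zero as $R\uparrow K$, although $R=K$ is achieved by the degree-one Frobenius gradient.

**Theorem 2 (Degree of Schatten geometry).** *Fix $\Lambda>1$ and $p\in[1,\infty)$, with $p$ not an even integer. The least degree of a norm satisfying*

$$\Lambda^{-1}\|G\|_{S_p}\le\mathcal N(G)\le\Lambda\|G\|_{S_p}\quad\text{for all }G$$

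*is $d^{1/(p+1)+o(1)}$.*

For even $p$, the Schatten norm itself has degree $p-1$.

## 5 Lower Bounds: A Norm Couples the Ranks

**Lemma 3 (Diagonal restriction).** *Suppose $Q(G)\in\partial\mathcal N(G)$ for all $G\neq0$, with $Q$ as in (1). Then $N(s)=\mathcal N(\operatorname{Diag}(s,0))$ is an absolutely symmetric norm on $\mathbb R^{d-1}$. For nonzero $s\ge0$ and $G=\operatorname{Diag}(s,0)$, we have $(h_G(s_i))_i\in\partial N(s)$.*

*Proof.* Let $A$ be skew-symmetric and put $G_t=e^{tA}G$. The function $t\mapsto\mathcal N(G_t)$ is Lipschitz. Wherever it is differentiable, the subgradient inequality makes its derivative $\langle Q(G_t),AG_t\rangle$. This vanishes because $G_tQ(G_t)^\top$ is symmetric.

Thus $\mathcal N$ is invariant under left rotations, and likewise under right rotations. These realize every signed permutation of $s$, since signs in the zero $d$th row and column can correct the determinants. The last claim follows by restricting the subgradient inequality. □

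We rename $d-1$ as $d$, which changes no exponent. Put $\phi(n)=N(\mathbf 1_n)$, padding with zeros, and normalize $\phi(1)=1$. The norm $N$ is monotone in the absolute values of the coordinates. Every $q\in\partial N(s)$ satisfies $\langle q,s\rangle=N(s)$ and $|\langle q,v\rangle|\le N(v)$ for all $v$. In particular, the polynomial $h$ at $s$ obeys

$$|h(t)|\le\phi(n)/n\quad\text{if $t$ occurs at least $n$ times in }s. \tag{4}$$

**Lemma 4 (Forced growth).** *If the response contracts $K$ to $R$ and $\beta=1-1/r$, then*

$$\phi(n')/\phi(n)\ge c_0\,(n'/n)^\beta\qquad(1\le n\le n'\le d) \tag{5}$$

*for some $c_0=c_0(K,R)>0$.*

*Proof.* Put $c=R^{-r}$. Then $c^\beta=Rc<1$ and $1/K=(1-\beta)Rc$. Define

$$v^n_i=\min\{1,(cn/i)^\beta\}\quad(1\le i\le n),\qquad z=(v^n,1/K).$$

The entries of $v^n$ lie in $[Rc,1]$, so $\kappa_+(z)\le K$. Let $q\in\partial N(z)$ be the response, and put $\epsilon=(1+1/n)^\beta-1\le\beta/n$.

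For $i\le n$ we have $v^{n+1}_i=\min\{1,(1+\epsilon)z_i\}$. This falls short of $(1+\epsilon)z_i$ by at most $\epsilon$, and only when $i<c(n+1)$. In the last coordinate,

$$v^{n+1}_{n+1}-(1+\epsilon)/K=\beta Rc-\epsilon/K.$$

Since $0<q_i\le Rq_{n+1}$,

$$\langle q,v^{n+1}-(1+\epsilon)z\rangle\ge q_{n+1}\big[\beta Rc-\epsilon/K-\epsilon Rc(n+1)\big]\ge-2q_{n+1}/n.$$

Also $N(z)=\langle q,z\rangle\ge nq_{n+1}/(KR)$ and $N(z)\ge N(v^n)$. For $n^2>2KR$, it follows that

$$N(v^{n+1})\ge\langle q,v^{n+1}\rangle\ge(1+1/n)^\beta(1-2KR/n^2)\,N(v^n).$$

Multiply these inequalities and use $Rc\,\phi(n)\le N(v^n)\le\phi(n)$. The error factors have a positive infinite product, and bounded $n$ affects only $c_0$. □

**Lemma 5 (Low degree forces an even power).** *Fix $\beta\in(0,1]$, $c_0>0$, $0<\xi<\beta/(1+\beta)$, and an integer $M\ge2$. For infinitely many $d$, let $N_d$ be an absolutely symmetric norm on $\mathbb R^d$ satisfying (5). Suppose that at each nonzero $s\ge0$ it has a subgradient $(h(s_i))_i$, with $h$ an odd polynomial of degree at most $d^\xi$. Then, along a subsequence, there are block sizes $n=n_d$ and a fixed odd $j\ge1$ such that*

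$$\nu_d(x):=\frac{N_d(x_1\mathbf 1_n,\dots,x_M\mathbf 1_n)}{\phi(n)}\longrightarrow\|x\|_{j+1}\qquad(x\in\mathbb R^M). \tag{6}$$

*Proof sketch.* We append auxiliary singular values of negligible total norm. They bound the coefficients of $h$, however $h$ adapts to them. At a suitable scale only one monomial survives. Appendix A gives the complete proof.

*Lower bounds in Theorem 1.* Note that $\beta/(1+\beta)=(r-1)/(2r-1)$. Suppose the degree is at most $d^\xi$ infinitely often, with $\xi$ below this value. Apply Lemmas 4 and 5 with $M=2$.

At the spectrum $(\mathbf 1_n,K^{-1}\mathbf 1_n)$, the vector $\frac n{\phi(n)}(h(1),h(1/K))$ belongs to $\partial\nu_d(1,1/K)$. By (2), its coordinate ratio is at most $R$. These vectors are bounded, and each limit point is a subgradient of $\|\cdot\|_{j+1}$ at $(1,1/K)$. That gradient has ratio $K^j\ge K>R$, a contradiction. Taking logarithms gives the lower bound on products. □

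*Lower bound in Theorem 2.* Here (5) holds with $\beta=1/p$, so $\beta/(1+\beta)=1/(p+1)$. If Lemma 5 applied, then $x=\mathbf 1_M$ would give $M^{|1/(j+1)-1/p|}\le\Lambda^2$. Since $p$ is not even, the exponent is bounded away from zero over all odd $j$. A large fixed $M$ gives a contradiction. □

## 6 Upper Bounds: A Norm Built from Few Traces

Write $\pi_j(s)=\sum_is_i^{2j}$. For a smooth function of $\pi_1,\dots,\pi_k$, the gradient at any point has the form $(h(s_i))_i$, with $h$ odd of degree at most $2k-1$. We therefore seek a convex body described by few traces.

For fixed $p,B\ge1$, put

$$\mathcal U=\Big\{s\in\mathbb R^d:\ \|s\|_\infty<B,\ \sum_i|s_i|^p<B\log d\Big\}.$$

The norm of $C^2(\mathcal U)$ is the supremum of the absolute value, the Euclidean gradient norm, and the Hessian operator norm.

**Lemma 6 (Trace approximation).** *Fix $\varepsilon>0$ and constants $C_0,C_1,\dots$. Let $\Psi$ be smooth and even, with*

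$$|\Psi^{(j)}(t)|\le C_j\,(|t|+d^{-1/p})^{-j}\qquad(|t|\le B+1,\ j\ge0). \tag{7}$$

*For all large $d$, uniformly over such $\Psi$, there is a rational function $\hat f$ of $\pi_1,\dots,\pi_k$, smooth on $\mathcal U$, such that*

$$k=O\big(d^{1/(p+1)+\varepsilon}\big),\qquad\Big\|\hat f-\sum_i\Psi(s_i)\Big\|_{C^2(\mathcal U)}\le d^{-5}.$$

Appendix B gives the proof. The exponent comes from a balance. Roughly $k$ entries can exceed $k^{-1/p}$, and the remaining entries must be resolved down to $d^{-1/p}$. Solving $k=(d/k)^{1/p}$ gives $k=d^{1/(p+1)}$. Control of second derivatives then lets us recover exact convexity.

**Lemma 7 (Convex completion).** *Let $f_l(s)=\sum_i\Psi_l(s_i)$ for finitely many smooth even convex $\Psi_l$ with $\Psi_l(0)=0$. Put $F=\max_lf_l$ and assume $\{F\le2\}\subset\mathcal U$. Let $\hat f_l$ be absolutely symmetric with $\|\hat f_l-f_l\|_{C^2(\mathcal U)}\le d^{-5}$, and set $\tilde f_l=\hat f_l+d^{-5}\|s\|_2^2$.*

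*For large $d$, the set $\mathcal B=\{s\in\mathcal U:\max_l\tilde f_l(s)\le1\}$ is the unit ball of an absolutely symmetric norm $N$. Whenever $N(s)=1$, there is an $l$ such that a positive multiple of $\nabla\tilde f_l(s)$ lies in $\partial N(s)$ and*

$$|f_l(s)-1|+|F(s)-1|+\|\nabla\tilde f_l(s)-\nabla f_l(s)\|_2=O(d^{-4}). \tag{8}$$

*Proof.* Each $\tilde f_l$ has positive definite Hessian on the convex set $\mathcal U$. Its value and gradient differ from those of $f_l$ by $O(d^{-4})$. Hence $\mathcal B$ is a closed convex subset of the compact set $\{F\le2\}$. It is absolutely symmetric and contains a neighborhood of zero.

At a boundary point some $\tilde f_l(s)=1$, which gives (8). Convexity gives $\langle\nabla\tilde f_l(s),s'-s\rangle\le0$ for $s'\in\mathcal B$. It also gives $\langle\nabla\tilde f_l(s),s\rangle\ge1-\tilde f_l(0)>0$. Thus $\nabla\tilde f_l(s)$ is a nonzero outward normal. □

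By Lewis (1995), $N\circ\sigma$ is a unitarily invariant norm, and $q\in\partial N(\sigma(G))$ implies $U\operatorname{diag}(q)V^\top\in\partial(N\circ\sigma)(G)$. With the approximants of Lemma 6, this norm has degree at most $2k-1$.

### 6.1 A norm with the least possible growth

*Degree upper bound in Theorem 1.* Take $\lambda>1$ with $\lambda^2<R$. Put $K'=\lambda^2K$ and $R'=R/\lambda^2$, and let $r'$ solve $r'(R')^{r'-1}=K'$. Set $p'=r'/(r'-1)$ and fix $p\in(1,p')$.

With $t_0=(R')^{1-r'}=r'/K'$, define an even function by

$$\psi_0(t)=\begin{cases}0,&0\le t\le1/K',\\(t-1/K')/R',&1/K'\le t\le t_0,\\t^{p'}/p',&t_0\le t\le1,\\t-1/r',&t\ge1.\end{cases}$$

The two nonconstant affine pieces are tangent to $t^{p'}/p'$, so $\psi_0$ is convex. The quotient $\psi_0(t)/t^{p'}$ is nondecreasing on $(0,1]$, because $t/(t-1/K')\ge p'$ on the second piece.

Let $\rho$ be the probability density proportional to $\exp\{-1/[(v-\lambda^{-1})(1-v)]\}$ on $(\lambda^{-1},1)$, and put $\psi(t)=\int\psi_0(vt)\rho(v)\,dv$. Then $\psi$ is smooth, even and convex. It vanishes near zero, is affine for $t\ge\lambda$, and satisfies $0<\psi(1)\le1$. Moreover,

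$$\frac{\psi(t)}{t^{p'}}\text{ is nondecreasing on }(0,1],\qquad\frac\lambda R\le\psi'(t)\le1\quad\text{for }t\ge\frac1{\lambda K}. \tag{9}$$

Let $a_l=\lambda^{-l}$ for $0\le l\le L$, where $L$ is least with $da_L^p\le1/4$. Put $\Psi_l(t)=a_l^p\psi(t/a_l)$.

*The lemmas apply.* If $F(s)\le2$, the bound on $f_0$ bounds $\|s\|_\infty$. The bound on $f_l$ allows at most $2a_l^{-p}/\psi(1)$ entries of modulus at least $a_l$. Summing over scales gives $\sum_i|s_i|^p=O(\log d)$. Thus $\{F\le2\}\subset\mathcal U$ for a suitable constant $B$.

For $j\le1$, (7) follows from $|\Psi_l'|\le1$. For $j\ge2$, the derivative $\Psi_l^{(j)}$ is $O(a_l^{-j})$ and is supported in $|t|\le\lambda a_l$. Since $d^{-1/p}=O(a_l)$, (7) holds again. Lemmas 6 and 7 now give a norm of degree $O(d^{1/(p+1)+\varepsilon})$.

*The response contracts $K$ to $R$.* Take $s\ge0$ with $N(s)=1$ and $\kappa_+(s)\le K$. Let $l$ be the index in (8), and suppose $\max_is_i\le a_l/\lambda$.

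- If $l<L$, then (9) gives $f_{l+1}(s)\ge\lambda^{p'-p}f_l(s)$.
- If $l=L$, then $f_l(s)\le1/4$.

Both cases contradict (8) for large $d$. Therefore every positive entry satisfies $s_i/a_l>1/(\lambda K)$, and (9) gives

$$\partial_if_l(s)\in a_l^{p-1}\,[\lambda/R,\,1].$$

Since $a_l^{p-1}\ge\lambda^{-p}/(4d)$, the gradient error in (8) is negligible in each coordinate. The response is thus positive on the support of $s$, with ratio at most $R/\lambda+o(1)<R$.

Finally, $1/(p+1)$ approaches $(r-1)/(2r-1)$ as $p\uparrow p'$ and $\lambda\downarrow1$. This proves (3). Appendix C proves the upper bound on products. □

### 6.2 Schatten norms

*Upper bound in Theorem 2.* Fix a small $\eta>0$, put $a=\eta d^{-1/p}$, and take the single convex function $\Psi(t)=(t^2+a^2)^{p/2}-a^p$. For $j\ge1$, homogeneity gives $|\Psi^{(j)}(t)|=O((|t|+a)^{p-j})$, so (7) holds. With $f=\sum_i\Psi(s_i)$,

$$\|s\|_p\le(f(s)+\eta^p)^{1/p}\le\|s\|_p+\eta.$$

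Lemmas 6 and 7 apply with $B=4$. By (8), $N(s)=1$ implies $|\|s\|_p-1|\le\eta+o(1)$. Choose $\eta$ small in terms of $\Lambda$. □

## 7 Implications for Adaptive Iterations

Consider an iteration of $L$ quintic stages that contracts $K$ to $R$ and is norm-derived. Theorem 1 gives

$$L\ge\Big(\frac{r-1}{2r-1}-o(1)\Big)\log_5d.$$

Knowing the entire spectrum in advance does not weaken this bound. In particular, no choice of normalizers and coefficients makes a bounded-depth iteration both norm-derived and contracting in all dimensions.

**Remark 8 (Both requirements are needed).** Let $g(x)=(3x-x^3)/2$. On $[0,1]$,

$$0\le1-g^{\circ L}(x)^2\le(1-x^2)^{2^L}. \tag{10}$$

Hence $g^{\circ L}(t/\|G\|_{\rm op})$ contracts $K$ to $R$ at a depth independent of $d$.

Now keep the norm but prescribe one rank $n$. Approximate an even bump supported in $(-1/K,1/K)$ by an even polynomial $P$, uniformly on $[-K,K]$. For a close approximation, the increasing odd polynomial $h(t)=\int_0^tP^2$ satisfies $h(K)\le Rh(1/K)$. Put $\Psi(t)=\int_0^th$ and use the unit ball $\sum_i\Psi(s_i)\le n\Psi(1)$.

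A rank-$n$ boundary spectrum has one positive entry at most 1 and one at least 1. If $\kappa_+\le K$, all its positive entries therefore lie in $[1/K,K]$. This gives (2) at rank $n$, with degree independent of $n$ and $d$.

## 8 Limitations

The lower bounds concern exact subgradients and worst-case spectra. They do not cover approximate oracles or stateful updates, and they imply no training penalty.

The $o(1)$ terms are not quantified, so we make no claim at a given layer size. The upper bounds do not charge for scalar coefficients, which may be expensive or unstable to compute. The bounds on degree and on products use different constructions, and we do not show that one response attains both.

## 9 Conclusion

For adaptive polynomial updates, improving conditioning at every rank within one fixed norm costs degree $d^{(r-1)/(2r-1)+o(1)}$, where $rR^{r-1}=K$. The cost comes from making the responses at different ranks belong to the same convex body.

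## References

- A. A. Ahmadi, E. de Klerk, G. Hall. Polynomial norms. *SIAM J. Optim.*, 2019. arXiv:1704.07462.
- N. Amsel, D. Persson, C. Musco, R. M. Gower. The Polar Express. *ICLR*, 2026. arXiv:2505.16932.
- [A] Anonymous. When does adaptive spectral normalization define a fixed convex geometry? Manuscript under review, 2026.
- A. Barvinok. Approximating a norm by a polynomial. *Geometric Aspects of Functional Analysis*, 2003.
- J. Bernstein, L. Newhouse. Old optimizer, new norm: An anthology. 2024.
- R. Bhattacharjee, R. Jayaram, C. Musco, C. Musco, A. Ray. Improved spectral density estimation via explicit and implicit deflation. *SODA*, 2025.
- R. Deville. Geometrical implications of the existence of very smooth bump functions in Banach spaces. *Israel J. Math.*, 1989.
- Y. Dong, W. Sawin. Muon$^p$: Muon with fractional spectral powers. arXiv:2606.13867, 2026.
- K. Jordan et al. Muon: An optimizer for hidden layers in neural networks. 2024.
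- J.-L. Krivine. Sous-espaces de dimension finie des espaces de Banach réticulés. *Ann. of Math.*, 1976.
- A. S. Lewis. The convex analysis of unitarily invariant matrix functions. *J. Convex Anal.*, 1995.
- M. Li, T. Tsuchiya. Muon with finite Newton–Schulz: The smoothing benefit in nonsmooth nonconvex optimization. arXiv:2608.26288, 2026.
- Y. Li, D. P. Woodruff. On approximating functions of the singular values in a stream. *STOC*, 2016.
- C. Musco, P. Netrapalli, A. Sidford, S. Ubaru, D. P. Woodruff. Spectrum approximation beyond fast matrix multiplication. *ITCS*, 2018. arXiv:1704.04163.
- M. S. Paterson, L. J. Stockmeyer. On the number of nonscalar multiplications necessary to evaluate polynomials. *SIAM J. Comput.*, 1973.
- B. Reznick. Banach spaces with polynomial norms. *Pacific J. Math.*, 1979.
- B. Simon. *Trace Ideals and Their Applications*, 2nd ed. AMS, 2005.
- K. Topollai, A. Choromanska. Cost-free spectral estimation for adaptive Newton–Schulz in matrix optimizers. arXiv:2609.33047, 2026.
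- S. Yang, Z. Wang, O. Balabanov, N. B. Erichson, M. W. Mahoney. PRISM: Distribution-free adaptive computation of matrix functions for accelerating neural network training. arXiv:2601.22137, 2026.

## A Complete proof of Lemma 5

Put $D=\lfloor d^\xi\rfloor$. Choose $\delta>0$ with

$$\beta(1-2\delta)-\xi(1+\beta)\ge2\delta,$$

and fix an integer $J\ge4/\delta$. Let $\eta=(\log d)^{-2}$, and let $I$ be the set of powers of two in $[d^{1-2\delta},d^{1-\delta}]$. Then $|I|\asymp\log d$, and every element of $I$ exceeds $D$.

### A.1 The auxiliary spectrum

Put $\tau=\eta/\phi(D)$. Let $w$ consist of:

- the $D$ numbers $\tau\cos\frac{(2i-1)\pi}{4D}$, for $1\le i\le D$;
- $n$ copies of $i\eta/\phi(n)$, for each $n\in I$ and $1\le i\le J$.

Its length is $o(d)$, and the triangle inequality gives $N_d(w)\le\eta(1+J^2|I|)=o(1)$.

Let $s\ge0$ be any vector containing $w$ as a subvector, and let $h(t)=\sum_jc_jt^j$ be its polynomial. The following bounds are uniform in $s$.

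By (4) and oddness, $|h(\tau x)|\le1$ at all $2D$ zeros of the Chebyshev polynomial $T_{2D}$. Discrete orthogonality bounds each Chebyshev coefficient of $h(\tau\,\cdot)$ by 2. Since $|T_k(z)|\le e^{k|z|}$, we obtain $|h(z)|=O(d)$ on the complex disc $|z|\le\tau/D$.

For $n\in I$ and large $d$, (5) gives

$$\frac{1/\phi(n)}{\tau/D}=\frac{D\phi(D)}{\eta\,\phi(n)}\le\frac{D^{1+\beta}}{c_0\eta\,n^\beta}\le d^{-\delta}.$$

Cauchy's estimates therefore yield

$$h(t)=\sum_{j\le J}c_jt^j+O(d^{-3})\qquad(|t|\le J/\phi(n),\ n\in I). \tag{11}$$

We have $\phi(n)/n\ge1/d$. By (4), the truncated polynomial is thus at most $2\phi(n)/n$ in modulus at the points $i\eta/\phi(n)$, $0\le i\le J$. Interpolation at these $J+1$ points gives $|c_j|(\eta/\phi(n))^j\le C\phi(n)/n$. With $A_j(n)=\phi(n)^{j+1}/n$, this reads

$$|c_j|\le C\eta^{-J}\min_{n\in I}A_j(n)\qquad(j\le J). \tag{12}$$

### A.2 A scale with one surviving monomial

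Call an odd $j\le J$ *active* at $n$ if $A_j(n)\le\eta^{-J-1}\min_IA_j$.

Suppose $j<j'$ are both active at $n$. Then $\phi(n)^{j'-j}=A_{j'}(n)/A_j(n)$ lies in an interval that does not depend on $n$ and whose endpoints have ratio $\eta^{-2J-2}$. By (5), this happens for only $O(\log\log d)$ elements of $I$.

There are boundedly many pairs $(j,j')$, while $|I|\asymp\log d$. Hence some $n\in I$ has at most one active index. This choice depends only on $N_d$.

Pass to a subsequence on which every odd index other than one fixed $j$ is inactive at the chosen $n$. The norms $\nu_d$ in (6) lie between $\|\cdot\|_\infty$ and $\|\cdot\|_1$. On a further subsequence they converge locally uniformly to a norm $\nu$.

### A.3 Identifying the limit

Fix $x\in(0,1)^M$ and take

$$s=\Big(\frac{x_1}{\phi(n)}\mathbf 1_n,\dots,\frac{x_M}{\phi(n)}\mathbf 1_n,\ w,\ 0\Big),\qquad u_i=\frac n{\phi(n)}\,h\Big(\frac{x_i}{\phi(n)}\Big).$$

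By (11), $u_i=\sum_{j'\le J}c_{j'}x_i^{j'}/A_{j'}(n)+O(d^{-2})$. By (12), each inactive term is $O(\eta)$. Hence $u_i=b_dx_i^j+o(1)$ for a scalar $b_d$.

The subgradient property gives

$$\langle u,x'\rangle\le\nu_d(x')\quad\text{for all }x',\qquad\langle u,x\rangle\ge N_d(s)-N_d(w)\ge\nu_d(x)-o(1).$$

So $u$ is bounded, and each limit point lies in $\partial\nu(x)$ and is proportional to $(x_i^j)_i$. Its pairing with $x$ equals $\nu(x)$, which fixes the factor.

Consequently, $\nabla\log\nu=\nabla\log\|\cdot\|_{j+1}$ almost everywhere on $(0,1)^M$. Both logarithms are locally Lipschitz, so their difference is constant. Continuity and $\nu(e_1)=1$ make that constant zero. Homogeneity and sign symmetry extend the identity to $\mathbb R^M$. □

## B Complete proof of Lemma 6

Put $m=d^{1/(p+1)}$, $\theta=m^{-1/p}$ and $n=\lceil md^\varepsilon\rceil$. Then $\theta=md^{-1/p}$ and $1/\theta\le m\le\sqrt d$.

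### B.1 Compressing the large entries

Multiply $\Psi$ by a fixed even cutoff that equals one on $[-B,B]$ and is supported in $(-B-1,B+1)$. Condition (7) persists with new constants. The function $\Xi(\omega)=\Psi(\theta\tan\omega)$ is then smooth, even and $\pi$-periodic.

With $t=\theta\tan\omega$, we have $d/d\omega=W(t)\,d/dt$, where $W=\theta+t^2/\theta$. On $|t|\le B+1$,

$$|W^{(i)}(t)|\le Cm\,(|t|+d^{-1/p})^{1-i}\qquad(i\ge0).$$

By the Leibniz rule, each application of $W\,d/dt$ preserves bounds of the form (7), with one extra factor of $m$. Thus $\|\Xi^{(j)}\|_\infty=O_j(m^j)$.

Truncating the cosine series of $\Xi$ at frequency $2n$ leaves a $C^2$ error $O_j(n^3(m/n)^j)$ for every $j\ge4$. This is smaller than any fixed negative power of $d$.

The truncation is a polynomial $T$ of degree at most $n$ in

$$u=\sin^2\omega=\frac{t^2}{t^2+\theta^2}.$$

It is bounded by a constant on $[0,1]$. Its monomial coefficients therefore have absolute sum $e^{O(n)}$.

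Returning to $t$ and summing over coordinates each cost a factor $O(d)$. So $\sum_iT(u_i)$ is within $d^{-6}$ of $\sum_i\Psi(s_i)$ in $C^2(\mathcal U)$. It remains to approximate $\sum_iu_i^j$, for $1\le j\le n$, by functions of $O(n)$ traces.

### B.2 A truncated determinant

Allow complex $s$ within Euclidean distance $d^{-3}$ of $\mathcal U$, and put $y_i=s_i^2/\theta^2$. Each $y_i$ is within $O(d^{-2})$ of $[0,\infty)$. For large $d$,

$$\sum_i|y_i|^{p/2}=O(m\log d)\le n.$$

Let $\mu=\lceil p/2\rceil-1$, so that $\mu<p/2\le\mu+1$. Define

$$E(v)=(1+v)\exp\sum_{j=1}^\mu\frac{(-v)^j}j,\qquad P(z)=\prod_iE(zy_i).$$

We have $\log|E(v)|\le C|v|^{p/2}$ on $\mathbb C$, and $\log|E(v)|\ge-C|v|^{p/2}$ when $\operatorname{Re}v\ge-1/2$. For $|v|\le1/2$, both follow from $\log E(v)=O(|v|^{\mu+1})$. For larger $v$, bound each term of the logarithm separately. Hence

$$|P(z)|\le e^{Cn}\quad(|z|\le3),\qquad|P(z)|\ge e^{-Cn}\quad(|z-1|\le1/2).$$

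Let $P_k$ be the degree-$k$ Taylor polynomial of $P$ at zero. Expanding $\log P$ shows that the coefficients of $P_k$ are real polynomials in $\pi_1,\dots,\pi_k$. Cauchy's estimates give

$$|P_k(z)/P(z)-1|\le e^{2Cn}2^{-k}\qquad(|z-1|\le1/2). \tag{13}$$

Take $k=C'n$ with $C'$ a large integer. Then $P_k$ has no zero on this disc, and $\log(P_k/P)=O(e^{2Cn}2^{-k})$ there.

Logarithmic differentiation gives, near $z=1$,

$$\frac{P'(z)}{P(z)}+\sum_{j=1}^\mu(-z)^{j-1}\frac{\pi_j}{\theta^{2j}}=\sum_i\frac{y_i}{1+zy_i}=\sum_{j\ge1}(1-z)^{j-1}\sum_iu_i^j.$$

Replace $P$ by $P_k$ on the left, and let $\hat U_j$ be the resulting coefficient of $(1-z)^{j-1}$. It is a rational function of $\pi_1,\dots,\pi_k$ whose denominator is a power of $P_k(1)$.

The replacement adds $(\log(P_k/P))'$ to the left side. Cauchy's estimates on the disc therefore give

$$\Big|\hat U_j-\sum_iu_i^j\Big|\le e^{O(n)}2^{-k}\qquad(j\le n),$$

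with an implied constant independent of $C'$.

Write $T(u)=\sum_jb_ju^j$ and put $\hat f=b_0d+\sum_{j\ge1}b_j\hat U_j$. For sufficiently large $C'$, the difference $\hat f-\sum_iT(u_i)$ is at most $e^{-n}$ in modulus. It is holomorphic throughout the complex neighborhood of $\mathcal U$. Cauchy's estimates in $s$ bound its $C^2(\mathcal U)$ norm by $O(d^6e^{-n})$. Together with B.1, this proves the lemma. □

## C Logarithmically many products

Keep $\psi$, $a_l$ and $\Psi_l$ from Section 6.1. It suffices to construct odd polynomials $h_l$, each using $O(\log d)$ products, with

$$\|h_l-\Psi_l'\|_{C^1[-B,B]}\le d^{-7}. \tag{14}$$

Indeed, $\hat f_l(s)=\sum_i\int_0^{s_i}h_l$ then satisfies Lemma 7, and the contraction argument is unchanged. At each input the response evaluates only one polynomial, $h_l(t)+2d^{-5}t$, after a scalar normalization.

**The outer polynomial.** The bump $\rho$ is Gevrey of order two, meaning that its $j$th derivative is bounded by $C^{j+1}(j!)^2$. For $t>0$,

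$$\psi'(t)=t^{-2}\int v\,\psi_0'(v)\rho(v/t)\,dv.$$

So $\psi'$ belongs to the same class. It is zero near zero and constant near each of $\pm\infty$.

The function $Y(\omega)=\psi'(\sin\omega/|\cos\omega|)$ therefore extends to a periodic Gevrey function of order two. Its Fourier coefficient at frequency $j$ is $O(e^{-c\sqrt j})$. Since $Y$ is odd and $Y(\pi-\omega)=Y(\omega)$, each partial sum is an odd polynomial in $\sin\omega$.

Consequently, there is an odd polynomial $S$ of degree $O(\log^2d)$ such that $S(t/\sqrt{1+t^2})$ is within $d^{-10}$ of $\psi'$ in $C^1(\mathbb R)$. Put $a=a_l$, so that $1/a=O(d)$. Then $a^{p-1}S(t/\sqrt{t^2+a^2})$ is within $O(d^{-9})$ of $\Psi_l'$ in $C^1$.

A polynomial of degree $D$ can be evaluated with $O(\sqrt D)$ nonscalar multiplications (Paterson & Stockmeyer, 1973). Thus $S$ uses $O(\log d)$ products.

**The inner polynomial.** Define even polynomials by

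$$x_0=\frac1{B+1},\qquad x_{j+1}=\tfrac12x_j\big(3-(t^2+a^2)x_j^2\big).$$

With $\varrho=\sqrt{t^2+a^2}$, we have $\varrho x_j=g^{\circ j}(\varrho x_0)$. For $|t|\le B$, the argument $\varrho x_0$ lies in $[c/d,1]$. The chain rule and (10) give, for $j\ge1$,

$$0\le(g^{\circ j})'(x)\le(3/2)^j(1-x^2)^{2^{j-1}}.$$

Hence $j=O(\log d)$ steps bring the odd polynomial $tx_j(t)$ within $d^{-12}$ of $t/\varrho$ in $C^1[-B,B]$. Its values there stay in $[-1,1]$.

Markov's inequality bounds $S'$ and $S''$ on $[-1,1]$ by powers of $\log d$, and $|(t/\varrho)'|=O(d)$. It follows that $h_l(t)=a^{p-1}S(tx_j(t))$ satisfies (14) for large $d$. This completes the proof of Theorem 1. □
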